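\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\F}{\mathbb F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{\bf The Lyapunov Spectrum of a Disordered Wire\\
with Non-Equivalent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We compute all the Lyapunov exponents of the $N$-channel Schr\"odinger
equation $-\psi''+(A+X(x))\psi=E\psi$, where $A$ is an arbitrary constant
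self-adjoint matrix and $X$ is a GOE, GUE or GSE white noise. The result is
exact for every $N$, every energy and every noise strength. It follows from a
change of variables which turns the continuous product of random matrices into
a Langevin equation with an explicit Gibbs law. We also compute the integrated
density of states, and show that the inverse localization length is
proportional to its logarithmic derivative, whatever $A$ is. As an
application, we find in closed form the leading weak-disorder term of the
exponent of each open channel of the lattice Anderson model with bounded
i.i.d.\ potential. This last result holds on tubes of any odd circumference,
threaded by a flux which breaks time reversal, at all but finitely many
energies.
\end{abstract}

\section{Introduction}

This paper determines the Lyapunov spectrum of the continuous product of
random matrices generated by
\begin{equation}\label{model}
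-\psi''+\bigl(A+X(x)\bigr)\psi=E\psi .
\end{equation}
Here $A$ is a fixed self-adjoint $N\times N$ matrix, the transverse
Hamiltonian of a wire, and $X$ is a self-adjoint white noise with weight
\begin{equation}\label{weight}
\exp\Bigl(-\frac1{4D}\int\Tr X^2(x)\,dx\Bigr).
\end{equation}
The entries of $A$ and $X$ are real, complex or quaternionic ($\beta=1,2,4$).
There are $2N$ exponents $\pm\lambda_k$, with
$\lambda_1\ge\dots\ge\lambda_N\ge0$, and $\lambda_N$ is the inverse
localization length.

For $N=1$ the problem was solved long ago \cite{FL,Hal,LGP}. For general $N$,
exact results have mostly rested on a symmetry among the channels. Gamba and
Kolokolov \cite{GK} derived the equidistant spectrum $D(N-2k+1)$ for an
isotropic continuous product, and pointed to multichannel localization as a
further application. The same kind of isotropy underlies the
Dorokhov--Mello--Pereyra--Kumar theory \cite{Dor,MPK}. Recently Grabsch
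\cite{Gra} obtained the whole spectrum of the multichannel Schr\"odinger
equation with identical channels, at any energy and disorder, and discovered in
that model a direct relation between $\lambda_N$ and the integrated density of
states. This is the closest earlier work, and we claim no priority for the case
of scalar $A$. Some exact results without isotropy are known for the Dirac
equation with a random mass at zero energy \cite{GT1}.

In an actual wire, however, the channels have different thresholds and
velocities, and some are evanescent. The invariant measure which determines the
exponents is then not fixed by symmetry. For the Anderson model on a strip,
Schulz-Baldes \cite{SB} proved a lower bound on $\lambda_N$ at weak disorder,
and an expansion whose coefficient is an average over that unknown measure.
R\"omer and Schulz-Baldes \cite{RSB} evaluated such averages under a random
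phase hypothesis. For the block Anderson model Drogin \cite{Dro} proved
quantitative lower bounds on all gaps of the spectrum. To our knowledge no exact
formula for the spectrum of a Schr\"odinger operator with an arbitrary number of
coupled non-equivalent channels was available, even to leading order in the
disorder.

We prove that for every $A$, every real $E$, every $D>0$ and $\beta=1,2,4$,
\begin{equation}\label{main}
\lambda_1+\dots+\lambda_k=-\frac D2\,\frac{\partial}{\partial E}\log\cZ_k(E),
\qquad k=1,\dots,N,
\end{equation}
where
\begin{equation}\label{Zk}
\cZ_k(E)=\!\!\int\limits_{t_1>\dots>t_k>0}\!\!
I_A(t)\prod_{a<b}\frac{(t_a-t_b)^\beta}{(t_a+t_b)^{\beta/2}}
\prod_{a=1}^k t_a^{\frac{\beta(N-k)-1}2}\,e^{-(Et_a+t_a^3/12)/D}\,dt_a
\end{equation}
and $\cZ_0=1$. The matrix $A$ enters only through the spherical integral
\begin{equation}\label{IA}
I_A(t)=\int\exp\Bigl(\frac1D\sum_{a=1}^kt_a\,u_a^*Au_a\Bigr)du ,
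\end{equation}
in which $du$ is the uniform probability on orthonormal $k$-tuples
$(u_1,\dots,u_k)$. We also prove that the integrated density of states per unit
length, $\nu(E)$, satisfies
\begin{equation}\label{main2}
\nu(E)=\sqrt{\frac D\pi}\;\frac{\cZ_{N-1}(E)}{\cZ_N(E)},
\qquad\qquad
\lambda_N(E)=\frac D2\,\frac{\nu'(E)}{\nu(E)} .
\end{equation}

The method is to orthonormalize $k$ solutions of \eqref{model} with respect to
their $L^2$ product over the past, instead of their values at the current
point. The normalized solutions obey a Langevin equation in which friction and
noise are in thermal balance, so that their stationary law can be read off.
Normalizing by an integral over the past is a familiar idea from the Dufresne
and Matsumoto--Yor identities \cite{MY} and their matrix versions
\cite{RV,GT2}. What is new here is the Langevin structure, which holds for every
$k$ and is insensitive to $A$.

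The result also applies to the Anderson model with ordinary site disorder of
strength $\eps$. In the Appendix we consider a tube of odd circumference $N$,
with a bounded i.i.d.\ potential and a flux which breaks time reversal. At all
but finitely many energies we find the exponents of the open channels up to
$O(\eps^3)$. In particular, if $v_j$ are the velocities of these channels,
\begin{equation}\label{main3}
\lambda_N=\frac{\eps^2}{2N}\,\frac{\sum_j1/v_j}{\sum_jv_j}+O(\eps^3).
\end{equation}
This extends the one-channel formula of Thouless and Pastur--Figotin \cite{PF}
to every odd width.

\section{Normalized frames and their stationary law}\label{s:frames}

Let $\F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Over $\mathbb H$
scalars act on the right, $\Tr$ is the real part of the trace, and dimensions,
eigenvalues and singular values are counted over $\mathbb H$, so that a Kramers
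pair counts once. We write $\|Q\|^2=\Tr Q^*Q$. Let $\cS$ be the real Euclidean
space of self-adjoint $N\times N$ matrices, $\{S_\alpha\}$ an orthonormal basis
of $\cS$, and $B$ the standard Brownian motion in $\cS$. With $M=E-A$, the
meaning of \eqref{model} and \eqref{weight} is
\begin{equation}\label{sde}
d\psi=\psi'\,dx,\qquad d\psi'=-M\psi\,dx+\sqrt{2D}\;dB\,\psi .
\end{equation}
The It\^o and Stratonovich readings agree. The fundamental matrix $\hat P_x$ of
\eqref{sde} belongs to the group $\cG$ of $2N\times2N$ matrices which preserve
the Wronskian
\[
J(Q,P)=Q^*P-P^*Q .
\]

Fix $1\le k\le N$. By a \emph{frame} we mean a $2N\times k$ matrix of rank $k$,
made of two $N\times k$ blocks $(Q,P)$, with $J(Q,P)=0$. Let $\cM$ be the set of
frames. We need three facts about it.

(a) Under the variation $(\delta Q,\delta P)=(-PY,QY)$, with $Y$ any $k\times k$
matrix, $J$ changes by $(Q^*Q+P^*P)Y$ minus its adjoint. Thus $J$ is a
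submersion onto the skew-adjoint matrices at every frame. Hence $\cM$ is a
manifold, and it carries the smooth measure
\[
dm=\delta\bigl(J(Q,P)\bigr)\,dQ\,dP .
\]
A vector field which preserves both $J$ and Lebesgue measure preserves $m$.

(b) The flow $(Q,P)\mapsto(Q+sP,P)$ is of this kind. Viewing $Q$ and $P$ as real
matrices, we have $(Q+iP)^*(Q+iP)=Q^*Q+P^*P>0$. Some maximal minor of $Q+sP$ is
therefore a nonzero polynomial in $s$, and $Q+sP$ has rank $k$ for all but
finitely many real $s$. So the frames with $\operatorname{rank}Q=k$ are dense
and, by Fubini's theorem, have full measure.

(c) If $Q$ has rank $k$, then $J(Q,P)=0$ if and only if $P\in\cS Q$. Indeed,
with $L=(Q^*Q)^{-1}Q^*$ one has $P=ZQ$ for $Z=PL+L^*P^*-L^*Q^*PL\in\cS$, and the
converse is clear.

Now let $(\psi,\psi')$ be an $N\times k$ matrix solution of \eqref{sde} which
starts from a frame, and so remains one. Define $k\times k$ matrices
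$\Gamma(x)$ and $g(x)$ by
\begin{equation}\label{gauge}
\Gamma(x)=1+\int_0^x\psi^*\psi\,dy,\qquad
g'=-\tfrac12\,\Gamma^{-1}\Gamma'g,\qquad g(0)=1 .
\end{equation}
The equation for $g$ is linear, so $g$ exists and is invertible for all $x\ge0$.
It gives $(g^*\Gamma g)'=0$, whence $gg^*=\Gamma^{-1}$. Our variables are
\begin{equation}\label{vars}
Q=\psi g,\qquad P=\psi'g,\qquad W=Q^*Q,\qquad R=P-\tfrac12QW .
\end{equation}
In terms of them
\begin{equation}\label{gW}
g'=-\tfrac12\,gW,\qquad(\log\det\Gamma)'=\Tr W=\|Q\|^2 ,
\end{equation}
where $\det\Gamma$ is the product of the eigenvalues. Since
$R=P-\frac12(QQ^*)Q$, the pair $(Q,R)$ is again a frame, and every frame occurs
as $(Q(0),R(0))$.

From \eqref{sde} and \eqref{gW} we get $Q'=R$ and
\[
dP=-\bigl(MQ+\tfrac12PW\bigr)dx+\sqrt{2D}\;dB\,Q .
\]
Moreover $W'=R^*Q+Q^*R=2R^*Q$, because $J(Q,R)=0$. Substituting in
$dR=dP-\frac12(RW+QW')\,dx$ we obtain a closed system:
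\begin{equation}\label{langevin}
\begin{aligned}
dQ&=R\,dx,\\
dR&=-\bigl(MQ+\tfrac14QW^2\bigr)dx-(RQ^*+QR^*)\,Q\,dx+\sqrt{2D}\;dB\,Q .
\end{aligned}
\end{equation}

This is a Langevin equation for the energy
\begin{equation}\label{energy}
\cH(Q,R)=\|R\|^2+\Tr Q^*MQ+\tfrac1{12}\Tr(Q^*Q)^3 .
\end{equation}
To see it, introduce the vector fields
\[
\cX_0:\ (\dot Q,\dot R)=\bigl(R,\,-MQ-\tfrac14QW^2\bigr),\qquad
\cX_\alpha:\ (\dot Q,\dot R)=(0,\,S_\alpha Q).
\]
The first is the Hamiltonian field of $\cH/2$, so $\cX_0\cH=0$. All these fields
preserve Lebesgue measure. They preserve $J$, because they change $Q^*R$ by the
self-adjoint matrices $R^*R-Q^*MQ-\frac14W^3$ and $Q^*S_\alpha Q$. Hence they
preserve $m$. Finally
\[
\cX_\alpha\cH=\Tr S_\alpha(RQ^*+QR^*),\qquad\text{so that}\qquad
\sum_\alpha(\cX_\alpha\cH)\,S_\alpha Q=(RQ^*+QR^*)\,Q .
\]
The generator of \eqref{langevin} is therefore
\begin{equation}\label{gen}
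\mathcal A=\cX_0+\sum_\alpha\bigl(D\cX_\alpha^2-(\cX_\alpha\cH)\cX_\alpha\bigr),
\end{equation}
and for $f\in C_c^\infty(\cM)$
\begin{equation}\label{inv}
\int e^{-\cH/D}\mathcal Af\,dm
=\int\Bigl[\cX_0\bigl(e^{-\cH/D}f\bigr)
+D\sum_\alpha\cX_\alpha\bigl(e^{-\cH/D}\cX_\alpha f\bigr)\Bigr]dm=0 .
\end{equation}

Let us integrate $R$ out of $e^{-\cH/D}dm$. Write the singular value
decomposition as $Q=\sum_a\sqrt{t_a}\,u_a\tilde u_a^*$, with $t_1>\dots>t_k>0$.
In bases adapted to it,
\[
J(Q,R)_{ab}=\sqrt{t_a}\,R_{ab}-\sqrt{t_b}\;\overline{R_{ba}} .
\]
Under the weight $e^{-\|R\|^2/D}$ the entries with $a\le b$ are independent
centred Gaussians. For $a<b$ there are $\beta$ real components, with variance
proportional to $t_a+t_b$. For $a=b$ there are $\beta-1$, with variance
proportional to $t_a$. Hence
\begin{equation}\label{Rint}
\int e^{-\|R\|^2/D}\,\delta\bigl(J(Q,R)\bigr)\,dR\;\propto\;
\prod_{a<b}(t_a+t_b)^{-\beta/2}\prod_at_a^{-(\beta-1)/2}.
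\end{equation}
Here and below $\propto$ hides a factor independent of $E$ and of the
integration variables. Combining \eqref{Rint} with the Wishart Jacobian
\[
dQ\propto\prod_{a<b}(t_a-t_b)^\beta\prod_at_a^{\beta(N-k+1)/2-1}\,dt\,du\,d\tilde u
\]
and integrating over $u$ and $\tilde u$ gives exactly the integrand of
\eqref{Zk}. That integral converges, together with all its moments: the powers
of $t_a$ are at least $-1/2$, the pair factors are at most
$(t_a+t_b)^{\beta/2}$, and the cubic term dominates at infinity.

We may thus normalize $e^{-\cH/D}dm$ to a probability $\mu_k$. The equation
\eqref{langevin} has smooth coefficients, and by \eqref{vars} its solution stays
in $\cM$ forever from any starting point. Its martingale problem is therefore
well posed. In this situation \eqref{inv} implies stationarity, by
Echeverr\'\i a's theorem \cite[Theorem 4.9.17]{EK}. We have proved the
following.

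\begin{proposition}\label{p:gibbs}
The probability $\mu_k$ proportional to $e^{-\cH/D}dm$ is stationary for
\eqref{langevin}. Under $\mu_k$ the eigenvalues of $Q^*Q$ have as density the
integrand of \eqref{Zk} divided by $\cZ_k$. Given $Q$, the matrix $R$ has
density proportional to $e^{-\|R\|^2/D}$ on the linear space $\cS Q$.
\end{proposition}

\section{The Lyapunov spectrum}\label{s:spectrum}

Let $s_1\ge s_2\ge\dots$ denote singular values. The Lyapunov exponents are the
almost sure limits $\lambda_k=\lim_{x\to\infty}x^{-1}\log s_k(\hat P_x)$, which
exist and are not random by the theorem of Oseledets \cite{Arn}. As in
\cite{GK}, we compute them from the growth of volumes. For a $2N\times k$ matrix
$\Psi$ let $\Vol\Psi=s_1(\Psi)\cdots s_k(\Psi)$. Frames satisfy a constraint, so
we first check the standard fact that they still detect the $k$ largest
exponents.

\begin{lemma}\label{l:generic}
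Let $\hat P_x$ be an ergodic cocycle in $\cG$, in continuous or discrete time,
satisfying the integrability condition of Oseledets. Let $\Psi=(Q,P)$ be a
random frame independent of it, such that $Q$ has a density and, given $Q$, $P$
has a density on $\cS Q$. Then
$x^{-1}\log\Vol(\hat P_x\Psi)\to\lambda_1+\dots+\lambda_k$ almost surely.
\end{lemma}

\begin{proof}
Regard $\Psi$ as a real matrix with $\beta k$ columns, and let $\omega(\Psi)$ be
their exterior product, so that $|\omega(\Psi)|=(\Vol\Psi)^\beta$. Let
$\mathcal W$ be the span of the $\omega(\Psi)$, $\Psi\in\cM$. By the Cartan
decomposition, an element of $\cG$ is
$\diag(s_1,\dots,s_N,s_1^{-1},\dots,s_N^{-1})$ multiplied on both sides by
unitary elements of $\cG$. Its norm on $\mathcal W$ is therefore
$(s_1\cdots s_k)^\beta$.

Fix a realization to which the theorem of Oseledets applies. Every nonzero
vector of $\mathcal W$ has a growth rate, and the rate equals
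$\beta(\lambda_1+\dots+\lambda_k)$ outside a proper subspace. Let $\varphi\ne0$
be a linear form on $\mathcal W$ which vanishes on that subspace. By (b) and (c),
$\varphi(\omega(Q,ZQ))$ is a nonzero polynomial in $(Q,Z)$. So for almost every
$Q$ the polynomial $P\mapsto\varphi(\omega(Q,P))$ is nonzero almost everywhere
on $\cS Q$.
\end{proof}

Choose $(Q(0),R(0))$ with law $\mu_k$, independently of $B$. The initial frame
$(\psi,\psi')=(Q,R+\frac12QQ^*Q)$ satisfies the hypothesis of the lemma. By
\eqref{vars} and \eqref{gW},
\begin{equation}\label{growth}
\frac1x\log\Vol\bigl(\psi(x),\psi'(x)\bigr)
=\frac1x\log\Vol\bigl(Q(x),P(x)\bigr)+\frac1{2x}\int_0^x\|Q(y)\|^2dy .
\end{equation}
The left side tends to $\lambda_1+\dots+\lambda_k$. The first term on the right
tends to zero in probability, because the law of $\Vol(Q,P)\in(0,\infty)$ does
not depend on $x$. The last term converges in $L^1$ by Birkhoff's theorem. Its
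limit must be the constant $\lambda_1+\dots+\lambda_k$, which therefore equals
its expectation. Since $\|Q\|^2=\sum_at_a$, Proposition~\ref{p:gibbs} gives our
main result.

\begin{theorem}\label{t:main}
Let $\beta\in\{1,2,4\}$, $A\in\cS$, $E\in\mathbb R$ and $D>0$. The Lyapunov
exponents of \eqref{sde} satisfy, for $k=1,\dots,N$,
\begin{equation}\label{thm1}
\lambda_1+\dots+\lambda_k=\frac12\int\|Q\|^2\,d\mu_k,
\qquad\qquad
\lambda_k=\frac D2\,\frac\partial{\partial E}\log\frac{\cZ_{k-1}(E)}{\cZ_k(E)} .
\end{equation}
\end{theorem}

For $N=1$, \eqref{Zk} is the classical integral
$\int_0^\infty t^{-1/2}e^{-(Et+t^3/12)/D}dt$ of \cite{FL,Hal}.

For $\beta=2$ all the exponents reduce to double integrals. Put
\[
f_b(t)=t^{-1/2}e^{-t^3/(12D)}\oint\frac{z^{b-1}e^{t(z-E)/D}}{\det(z-A)}\,
\frac{dz}{2\pi i},
\]
with a contour enclosing the spectrum of $A$. The
Harish-Chandra--Itzykson--Zuber formula, with $N-k$ eigenvalues sent to zero,
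turns the integrand of \eqref{Zk} into a constant times
$\det[f_b(t_a)]_{a,b\le k}\prod_{a<b}(t_a-t_b)/(t_a+t_b)$. Schur's Pfaffian
identity and de Bruijn's formula \cite{dB} then give, for even $k$,
\begin{equation}\label{pf}
\cZ_k\propto\operatorname{Pf}\Bigl[\int_0^\infty\!\!\int_0^\infty
\frac{s-t}{s+t}\,f_a(s)f_b(t)\,ds\,dt\Bigr]_{a,b\le k}.
\end{equation}
For odd $k$ the matrix is bordered by the numbers $\int_0^\infty f_a$.

\section{The localization length}\label{s:loc}

Take $k=N$ and keep the stationary initial condition. At each fixed $x$ the
matrix $Q$ is almost surely invertible. Set $T=QQ^*$ and $G=RQ^{-1}\in\cS$. The
Riccati variable is
\begin{equation}\label{riccati}
Z=\psi'\psi^{-1}=G+\tfrac12T .
\end{equation}
By Proposition~\ref{p:gibbs}, given $Q$ the matrix $G$ is Gaussian with weight
$e^{-\Tr TG^2/D}$. In an eigenbasis of $T$,
\begin{equation}\label{Gvar}
\Tr TG^2=\sum_at_aG_{aa}^2+\sum_{a<b}(t_a+t_b)|G_{ab}|^2 .
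\end{equation}
The normalization of this Gaussian cancels the factor
$\prod t_a^{-1/2}\prod(t_a+t_b)^{-\beta/2}$ in the law of $T$. So, with
$U(Z)=\Tr(Z^3/3+MZ)$, the pair $(Z,T)$ has a density proportional to
$e^{(U(Z-T)-U(Z))/D}$ on $T>0$. The stationary density of $Z$ is thus a constant
times
\begin{equation}\label{FLH}
e^{-U(Z)/D}\int_{Z'<Z}e^{U(Z')/D}\,dZ' .
\end{equation}
This is the formula of Frisch, Lloyd and Halperin, with the order of real
numbers replaced by that of self-adjoint matrices.

Let $\nu(E)$ be the limit, as $L\to\infty$, of $L^{-1}$ times the mean number of
Dirichlet eigenvalues of \eqref{model} on $[0,L]$ below $E$. Replacing the
condition at $0$ by $u'(0)=Z(0)u(0)$ changes this number by at most $N$. By the
matrix oscillation theorem \cite{Reid}, the number is then
$\sum_{0<x<L}\dim\ker\psi(x)$, and at each such $x$ exactly $\dim\ker\psi(x)$
eigenvalues of $Z$ escape to $-\infty$ and return from $+\infty$. The theorem
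applies to white noise because, in the variables
$(\psi,\psi'-\sqrt{2D}B\psi)$, \eqref{sde} is a Hamiltonian system with
continuous coefficients; see also \cite{BV}.

We count these events by a winding number. For $\beta=4$ we use here the complex
representation of quaternions, which doubles both sides of the count. For
$\kappa>0$ the matrices $\psi'\pm i\kappa\psi$ are invertible, and
$\psi(\psi'\pm i\kappa\psi)^{-1}=(Z\pm i\kappa)^{-1}$ has operator norm at most
$1/\kappa$. The unitary matrix
$\mathcal U=(\psi'+i\kappa\psi)(\psi'-i\kappa\psi)^{-1}$ has eigenvalue $1$
exactly when $\psi$ is singular, and its eigenvalues cross $1$ counterclockwise.
The number of crossings is the increase of $(2\pi)^{-1}\arg\det\mathcal U$, up to
a bounded error. By \eqref{sde} and It\^o's formula,
\[
d\log\det(\psi'\pm i\kappa\psi)
=\Bigl[\pm i\kappa\Tr\frac Z{Z\pm i\kappa}+O(1/\kappa)\Bigr]dx
+d(\text{martingale}),
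\]
where for $\kappa\ge1$ the error is bounded uniformly in $Z$. Take imaginary
parts and expectations, use stationarity, and let $L\to\infty$ and then
$\kappa\to\infty$. We find
\begin{equation}\label{rot}
\pi\nu(E)=\lim_{\kappa\to\infty}\la\Tr\phi_\kappa(Z)\ra,\qquad
\phi_\kappa(z)=\frac{\kappa z^2}{z^2+\kappa^2} .
\end{equation}

Only the entry $G_{NN}$ survives in this limit. In the integrand of $\cZ_N$ we
have
\[
\frac{(t_a-t_N)^\beta}{(t_a+t_N)^{\beta/2}}\le t_a^{\beta/2},
\]
with equality at $t_N=0$. Hence $t_N^{1/2}$ times that integrand is bounded by a
constant times the integrand of $\cZ_{N-1}$, and tends to the latter as
$t_N\to0$. Two consequences follow. First, $s=\sqrt{t_N}$ has a bounded density
$p(s)$, with
\begin{equation}\label{p0}
p(0+)=2\cZ_{N-1}/\cZ_N .
\end{equation}
Second, for $N\ge2$, integrating $t_N^{-1/2}$ over $(0,t_{N-1})$ shows that
$\langle t_{N-1}^{-1/2}\rangle<\infty$.

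Let $Z_0$ be the matrix whose only nonzero entry, in the eigenbasis of $T$, is
$G_{NN}$. By \eqref{Gvar} all other entries of $G$ have conditional variance
$O(1/t_{N-1})$, so $\la\|Z-Z_0\|\ra<\infty$. Since $|\phi_\kappa'|\le1$ and
$\phi_\kappa(0)=0$, Weyl's inequality gives
\[
\bigl|\Tr\phi_\kappa(Z)-\phi_\kappa(G_{NN})\bigr|\le N\|Z-Z_0\| .
\]
The left side tends to zero pointwise as $\kappa\to\infty$, hence also in mean.
Finally $G_{NN}=\eta/s$, where $\eta$ is a centred Gaussian of variance $D/2$,
independent of $s$. Substituting $s=|\eta|r/\kappa$,
\[
\la\phi_\kappa(G_{NN})\ra
=\la|\eta|\int_0^\infty\frac{p(|\eta|r/\kappa)}{1+r^2}\,dr\ra
\;\longrightarrow\;\frac\pi2\,p(0+)\sqrt{\frac D\pi} .
\]
Together with \eqref{rot}, \eqref{p0} and Theorem~\ref{t:main}, this proves the
following.

\begin{theorem}\label{t:loc}
Under the assumptions of Theorem~\ref{t:main},
\[
\nu(E)=\sqrt{\frac D\pi}\;\frac{\cZ_{N-1}(E)}{\cZ_N(E)},
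\qquad\qquad
\lambda_N(E)=\frac D2\,\frac{\nu'(E)}{\nu(E)} .
\]
\end{theorem}

The second relation contains neither $A$ nor $N$. It holds in the band, across
the channel thresholds, and in the tail of the spectrum.

\section{Weak disorder}\label{s:weak}

From now on $\beta=2$. Given velocities $v_1,\dots,v_n>0$, let
$\pi_0,\dots,\pi_{n-1}$ be the monic orthogonal polynomials on $\mathbb R$ for
the weight $w(y)=\prod_j(v_j^2+y^2)^{-1}$, and let $h_l=\int\pi_l^2w\,dy$.
Define, for $k=1,\dots,n$,
\begin{equation}\label{ell}
\ell_k=\frac1{h_{k-1}}\int_{\mathbb R}\sum_{j=1}^n\frac1{v_j^2+y^2}\;
\pi_{k-1}^2(y)\,w(y)\,dy
=-\sum_{j=1}^n\frac{\partial\log h_{k-1}}{\partial(v_j^2)} .
\end{equation}
The two expressions agree because the derivative of $\pi_{k-1}$ with respect to
a parameter has lower degree, and so is orthogonal to $\pi_{k-1}$.

Take $N=n$ and $M=v^2/4$, with $v=\diag(v_j)$, and let $\la\cdot\ra_0$ be the
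average defined like $\mu_k$ but without the last term of \eqref{energy}. The
right side of \eqref{Rint} is proportional to $\int e^{-\|QY\|^2/(4D)}dY$, taken
over Hermitian $k\times k$ matrices $Y$. All integrands being positive, we may
integrate over the rows of $Q$ first. The total mass is then proportional to
\[
\int\frac{dY}{\prod_j\det(v_j^2+Y^2)}
\;\propto\;\int_{\mathbb R^k}\prod_{a<b}(y_a-y_b)^2\prod_aw(y_a)\,dy_a
\;\propto\;h_0\cdots h_{k-1}<\infty .
\]
Since $\partial_E=4\sum_j\partial/\partial(v_j^2)$, we obtain
\begin{equation}\label{free}
\tfrac12\la\|Q\|^2\ra_0=2D(\ell_1+\dots+\ell_k).
\end{equation}
After the scaling $Q\to\sqrt D\,Q$ the omitted term carries a factor $D^2$. So
Theorem~\ref{t:main} gives $\lambda_k=2D\ell_k+O(D^3)$ whenever $E$ lies above
the spectrum of $A$.

The last coefficient is elementary. Let $b_\pm(y)=\prod_j(y\pm iv_j)$, so that
$w=1/(b_+b_-)$. The polynomial $q=(b_+-b_-)/(2i\sum_jv_j)$ is real and monic of
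degree $n-1$. Closing the contour in the half-plane without poles shows that
$\int y^l/b_\pm\,dy$ vanishes for $l\le n-2$, and has principal value $\mp i\pi$
for $l=n-1$. Thus $q=\pi_{n-1}$ and $h_{n-1}=\pi/\sum_jv_j$, which gives
\begin{equation}\label{elln}
\ell_n=\frac12\,\frac{\sum_j1/v_j}{\sum_jv_j} .
\end{equation}
If all the velocities equal $v_0$, then $h_{k-1}$ is a constant times
$v_0^{2k-1-2n}$, and $2D\ell_k=D(2n-2k+1)/v_0^2$. At $v_0=1$ this is the
equidistant formula of \cite{GK} for matrices of size $2n$.

\section{Conclusions}

We have obtained the whole Lyapunov spectrum and the density of states of
\eqref{model} for an arbitrary transverse Hamiltonian and at arbitrary disorder.
The reason is visible in \eqref{langevin}. The matrix $A$ appears only in the
Hamiltonian part of the equation, while the friction produced by the
normalization is exactly the one which balances the noise. No symmetry among the
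channels is needed.

Three limitations should be kept in mind. The balance uses the full Gaussian
weight \eqref{weight}, and fails if the noise is made traceless or diagonal. We
have computed the limiting exponents, and not their fluctuations at finite
length. Finally, for site disorder the result of the Appendix is only the leading
order in $\eps$ at fixed width, and it does not cover zero flux or even
circumference.

\section*{Appendix}

We apply the method to the Anderson model
\begin{equation}\label{anderson}
u_{x+1}+u_{x-1}+(A+\eps V_x)u_x=Eu_x,\qquad x\in\mathbb Z,\quad
u_x\in\mathbb C^{\mathbb G}.
\end{equation}
The assumptions are the following.
\begin{itemize}
\item[(H1)] The cross-section $\mathbb G$ is an abelian group of odd order $N$.
The matrix $A$ is Hermitian, commutes with translations, and has distinct
eigenvalues $e_j$.
\item[(H2)] The $V_x$ are diagonal. Their entries are real, bounded and i.i.d.,
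with mean $0$ and variance $1$.
\end{itemize}
The main example is the tube $\mathbb G=\mathbb Z/N\mathbb Z$ with
nearest-neighbour hopping and magnetic flux $\vartheta\notin\pi\mathbb Z$. There
$e_j=2\cos((2\pi j+\vartheta)/N)$.

The channels are labelled by the characters $j$ of $\mathbb G$, written
additively. We exclude the energies with $|E-e_j|=2$. Channel $j$ is \emph{open}
if $E-e_j=2\cos\theta_j$ with $\theta_j\in(0,\pi)$, and its velocity is
$v_j=2\sin\theta_j$. Let $n\ge1$ be the number of open channels. We reduce
\eqref{anderson} to a continuous product and solve the latter. The reduction
follows known lines: the flux is used as in \cite{BDR}, closed channels were
treated in \cite{SB,SV}, and phase averaging in \cite{PF,SB,SSB}.

\medskip\noindent\emph{1. The limiting product.}
Let $C=\diag(v^{-1},-v^{-1})$, and let $B$ and $S_\alpha$ now refer to Hermitian
$2n\times2n$ matrices. Consider the Stratonovich equation
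\begin{equation}\label{dirac}
d\Psi=i\sqrt{2D}\;dB\circ C\Psi .
\end{equation}
Its generator is $D\sum_\alpha\cX_\alpha^2$, where
$\cX_\alpha:\dot\Psi=iS_\alpha C\Psi$. The matrices $iS_\alpha C$ span the Lie
algebra of the group $U(C)$ which preserves $\Psi^*C\Psi$, and this group
preserves Lebesgue measure. Frames are now $2n\times k$ matrices of rank $k$ with
$\Psi^*C\Psi=0$.

Define $g$ as in \eqref{gauge}, but with $\Gamma=1+2\int_0^x\Psi^*C^2\Psi$. Then
$\Phi=\Psi g$ obeys \eqref{dirac} with the additional drift
$-\Phi\,\Phi^*C^2\Phi$, and $(\log\det\Gamma)'=2\|C\Phi\|^2$. For
$\cH_0=\|\Phi\|^2$ we have $\cX_\alpha\cH_0=i\Tr S_\alpha[C,\Phi\Phi^*]$.
Therefore, on frames,
\[
-\sum_\alpha(\cX_\alpha\cH_0)\,iS_\alpha C\Phi=[C,\Phi\Phi^*]\,C\Phi
=-\Phi\,\Phi^*C^2\Phi .
\]
So the generator of $\Phi$ has the form \eqref{gen}, with energy $\cH_0$ and
$\cX_0=0$.

Write the two blocks of $\Phi$ as $\Phi_\pm=(R\pm\frac i2vQ)/\sqrt2$. Then
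\[
\cH_0=\|R\|^2+\tfrac14\|vQ\|^2,\qquad
\Phi^*C\Phi=-\tfrac i2J(Q,R),\qquad
\|Q\|^2=2\|v^{-1}(\Phi_+-\Phi_-)\|^2 .
\]
This substitution conjugates $U(C)$ to $\cG$, and identifies the Gibbs law of
$\Phi$ with $\la\cdot\ra_0$. The arguments of Sections~\ref{s:frames}
and~\ref{s:spectrum} now show that the sum of the $k$ largest exponents of
\eqref{dirac} is $\la\|C\Phi\|^2\ra_0$. By the symmetry $\Phi_-\to-\Phi_-$ this
equals $\frac12\la\|Q\|^2\ra_0$. By \eqref{free}, the $n$ largest exponents of
\eqref{dirac} are exactly $2D\ell_1,\dots,2D\ell_n$.

The subspaces spanned by frames form a compact connected manifold
$\mathcal I_k$, on which $U(C)$ acts transitively. The operator
$\mathcal L=\frac12\sum_\alpha\cX_\alpha^2$ is therefore elliptic on
$\mathcal I_k$. All derivatives of $\log\Vol\Psi$ along the $\cX_\alpha$ are
smooth functions on $\mathcal I_k$. By the Fredholm alternative there is
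$\chi\in C^\infty(\mathcal I_k)$ such that $\mathcal Lf$ is constant for
$f=\log\Vol+\chi$. By It\^o's formula this constant is the growth rate of every
frame under \eqref{dirac} with $D=\frac12$. Hence
\begin{equation}\label{corrector}
\mathcal Lf=\ell_1+\dots+\ell_k .
\end{equation}
Diagonal unitary matrices commute with $\mathcal L$ and preserve $\Vol$. By
averaging $\chi$ we may assume that they preserve $f$.

\medskip\noindent\emph{2. Elimination of the closed channels.}
Each channel carries two modes $a=(j,\pm)$, associated with the roots $z_a$ of
$z+z^{-1}=E-e_j$. In an open channel $z_{j\pm}=e^{\pm i\theta_j}$. Write $j_a$
for the channel of $a$, put $c_a=(z_a^{-1}-z_a)^{-1}$, and define amplitudes
$\xi_a$ by expanding the transverse Fourier components of $u$:
\[
\hat u_x(j)=\sum_{a:\,j_a=j}c_a\xi_a,\qquad
\hat u_{x-1}(j)=\sum_{a:\,j_a=j}z_a^{-1}c_a\xi_a .
\]
One step of \eqref{anderson} is the shear $u_{x-1}\to u_{x-1}+\eps V_xu_x$
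followed by a free step. The transfer matrix is thus
\[
\Theta(1+\eps K_x),\qquad\Theta=\diag(z_a),\qquad
K_x(a,b)=\hat V_x(j_a,j_b)\,c_b ,
\]
where $\hat V_x$ is the matrix of $V_x$ in the orthonormal basis of characters.

Order the modes in three blocks $\mathrm u,\mathrm o,\mathrm s$, according as
$|z_a|>1$, $|z_a|=1$ or $|z_a|<1$. On the open block $\diag(c_a)=iC$. Both
$\Theta$ and $1+\eps K_x$ preserve the current $\operatorname{Im}u_{x-1}^*u_x$.
This nondegenerate Hermitian form pairs $a$ with $b$ only if $\bar z_az_b=1$, so
it is block antidiagonal. On the open block it equals $\frac12\xi^*C\xi$.

For $G_x$ block lower unitriangular, take the block Gauss decomposition
\[
(1+\eps K_x)G_x=L_xU_x,\qquad\text{and set}\qquad G_{x+1}=\Theta L_x\Theta^{-1}.
\]
Here $L_x$ is block lower unitriangular and $U_x$ is block upper triangular. On
the ball $\|G-1\|\le1$ the map $G_x\mapsto L_x$ is $O(\eps)$-close to the
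identity in $C^1$. Conjugation by $\Theta$ strictly contracts the strictly lower
blocks. For small $\eps$ the recursion is therefore a uniform contraction.
Started from $G=1$ in the remote past, it converges to a stationary solution
$G_x=1+O(\eps)$, which is measurable with respect to
$\mathcal F_x=\sigma(V_y:y<x)$.

If $\Omega$ is the matrix of the current, the automorphism
$g\mapsto\Omega^{-1}(g^*)^{-1}\Omega$ preserves both triangular groups. By
uniqueness of the Gauss decomposition and induction, $G_x$ and $U_x$ preserve
the current. In particular $U_x^{\mathrm{oo}}\in U(C)$.

Since $\Theta(1+\eps K_x)G_x=G_{x+1}\Theta U_x$, the exponents of
\eqref{anderson} are those of the block triangular cocycle $\Theta U_x$, that is,
those of its three diagonal blocks \cite{Arn}. The blocks $\mathrm u$ and
$\mathrm s$ give $N-n$ positive and $N-n$ negative exponents, bounded away from
zero. Those of the open block are $O(\eps)$. So $\lambda_{N-n+k}$ is the $k$-th
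exponent of the cocycle $\Theta_{\mathrm o}U_x^{\mathrm{oo}}$, where
$\Theta_{\mathrm o}$ is the open block of $\Theta$.

The matrix $U_x$ is also the upper Gauss factor of $1+\eps\tilde K_x$, where
$\tilde K_x=G_x^{-1}K_xG_x=K_x+O(\eps)$. The Schur complement formula gives
\[
\log U_x^{\mathrm{oo}}=\eps\tilde K_x^{\mathrm{oo}}
-\eps^2\bigl(K_x^{\mathrm{ou}}K_x^{\mathrm{uo}}+\tfrac12(K_x^{\mathrm{oo}})^2\bigr)
+O(\eps^3).
\]
As $\langle\tilde K_x\,|\,\mathcal F_x\rangle=0$, we conclude that
\begin{equation}\label{logU}
\log U_x^{\mathrm{oo}}=\eps K_x^{\mathrm{oo}}+O(\eps^2),\qquad
\la\log U_x^{\mathrm{oo}}\,\middle|\,\mathcal F_x\ra=\eps^2r+O(\eps^3),
\end{equation}
where $r$ is a constant element of the Lie algebra of $U(C)$. By (H2) all the
error bounds are deterministic.

\medskip\noindent\emph{3. Absence of resonances.}
We claim that for all but finitely many $E$, open modes satisfy
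\begin{equation}\label{sidon}
z_az_{a'}=z_bz_{b'}\quad\text{and}\quad j_a+j_{a'}=j_b+j_{b'}
\qquad\Longrightarrow\qquad\{a,a'\}=\{b,b'\}.
\end{equation}
The first equality reads $\sum_jm_j\theta_j\in2\pi\mathbb Z$, for one of finitely
many integer vectors $m$.

Suppose $m=0$. Then either the two pairs coincide, or each consists of the two
modes of a single channel. In the second case $2j_a=2j_b$. Since $N$ is odd this
gives $j_a=j_b$, and the pairs coincide after all.

Suppose $m\ne0$, and consider the interval of energies where all channels with
$m_j\ne0$ are open. There $\sum_jm_j\theta_j$ is bounded, with derivative
$-\sum_jm_j(4-(E-e_j)^2)^{-1/2}$. The $e_j$ being distinct, exactly one term
diverges at the left end of the interval. The derivative is thus an analytic
algebraic function which is not identically zero, and it has finitely many
zeros. So $\sum_jm_j\theta_j$ meets $2\pi\mathbb Z$ finitely often. This proves
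the claim, and we assume \eqref{sidon} from now on.

\medskip\noindent\emph{4. Averaging.}
Let $\Psi_0$ be a frame, and define
\[
\Psi_{x+1}=\Theta_{\mathrm o}^{-x}\,U_x^{\mathrm{oo}}\,\Theta_{\mathrm o}^{x}\,\Psi_x .
\]
Then $\Theta_{\mathrm o}^x\Psi_x$ is the image of $\Psi_0$ under the open
cocycle, and has the same volume as $\Psi_x$. By \eqref{logU} the logarithm of
one step is $i\eps X_xC+O(\eps^2)$, where
$X_x(a,b)=(z_b/z_a)^x\,\hat V_x(j_a,j_b)$. This Hermitian matrix has covariance
\[
\la X_x(a,b)X_x(a',b')\ra
=\frac1N\Bigl(\frac{z_bz_{b'}}{z_az_{a'}}\Bigr)^x\,
\mathbf 1\{j_a+j_{a'}=j_b+j_{b'}\}.
\]
By \eqref{sidon} the part which does not oscillate with $x$ is
\[
\frac1N\,\delta_{ab'}\delta_{a'b}
+\frac1N\,\delta_{ab}\delta_{a'b'}(1-\delta_{aa'}).
\]
The first term is $N^{-1}\sum_\alpha S_\alpha(a,b)S_\alpha(a',b')$. The second
involves only diagonal directions, along which $f$ is constant. The
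non-oscillating part of $\Theta_{\mathrm o}^{-x}r\,\Theta_{\mathrm o}^x$ is
diagonal as well, because the $z_a$ are distinct. Taylor's formula along
one-parameter subgroups therefore gives
\[
\la f(\Psi_{x+1})-f(\Psi_x)\,\middle|\,\mathcal F_x\ra
=\frac{\eps^2}N\,\mathcal Lf
+\eps^2\sum_\zeta\zeta^xF_\zeta(\Psi_x)+O(\eps^3).
\]
Here $\zeta$ runs over a finite set of numbers of modulus one different from $1$,
and the $F_\zeta$ are smooth functions on $\mathcal I_k$ which do not depend on
$\eps$.

The span of $\Psi_x$ moves by $O(\eps)$ at each step. Summation by parts thus
yields $\sum_{x<L}\zeta^xF_\zeta(\Psi_x)=O(1+\eps L)$. The increments of
$f(\Psi_x)$ are bounded, so their martingale part sums to $o(L)$ almost surely.
By \eqref{corrector}, every limit point of $L^{-1}\log\Vol\Psi_L$ is
\[
\frac{\eps^2}N(\ell_1+\dots+\ell_k)+O(\eps^3),
\]
uniformly in $\Psi_0$. Applying Lemma~\ref{l:generic} to the open cocycle, we
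arrive at the following result.

\begin{theorem}\label{t:anderson}
Assume {\rm(H1)} and {\rm(H2)}. Let $E$ lie outside a finite set which depends
only on $A$, and suppose that $n\ge1$ channels are open, with velocities
$v_j=\sqrt{4-(E-e_j)^2}$. Then, as $\eps\to0$, the $n$ smallest non-negative
Lyapunov exponents of \eqref{anderson} are
\[
\lambda_{N-n+k}=\frac{\eps^2}N\,\ell_k+O(\eps^3),\qquad k=1,\dots,n,
\]
with $\ell_k$ given by \eqref{ell}. In particular, by \eqref{elln}, the inverse
localization length is given by \eqref{main3}. The error term depends on $A$,
$E$ and the law of the potential.
\end{theorem}

The random phase hypothesis leads to an equidistant spectrum, with $\ell_n$
replaced by $\frac12\bigl(n^{-1}\sum_j1/v_j\bigr)^2$ \cite[eq.~(6)]{RSB}. By the
Cauchy--Schwarz inequality this is strictly larger than \eqref{elln} unless all
the velocities coincide. For these tubes the hypothesis is therefore only an
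approximation, and it underestimates the localization length.

\begin{thebibliography}{99}

\bibitem{FL} H.~L.~Frisch and S.~P.~Lloyd, Electron levels in a one-dimensional
random lattice, Phys.\ Rev.\ {\bf120} (1960) 1175.

\bibitem{Hal} B.~I.~Halperin, Green's functions for a particle in a
one-dimensional random potential, Phys.\ Rev.\ {\bf139} (1965) A104.

\bibitem{LGP} I.~M.~Lifshits, S.~A.~Gredeskul and L.~A.~Pastur,
\emph{Introduction to the Theory of Disordered Systems}, Wiley, 1988.

\bibitem{GK} A.~Gamba and I.~V.~Kolokolov, The Lyapunov spectrum of a continuous
product of random matrices, J.\ Stat.\ Phys.\ {\bf85} (1996) 489.

\bibitem{Dor} O.~N.~Dorokhov, JETP Lett.\ {\bf36} (1982) 318; Solvable model of
multichannel localization, Phys.\ Rev.\ B {\bf37} (1988) 10526.

\bibitem{MPK} P.~A.~Mello, P.~Pereyra and N.~Kumar, Macroscopic approach to
multichannel disordered conductors, Ann.\ Phys.\ {\bf181} (1988) 290.

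\bibitem{Gra} A.~Grabsch, Exact Lyapunov spectrum and localization length of the
multichannel disordered Schr\"odinger equation, arXiv:2611.34455.

\bibitem{GT1} A.~Grabsch and C.~Texier, Topological phase transitions in the 1D
multichannel Dirac equation with random mass and a random matrix model,
arXiv:1506.05322.

\bibitem{SB} H.~Schulz-Baldes, Perturbation theory for Lyapunov exponents of an
Anderson model on a strip, Geom.\ Funct.\ Anal.\ {\bf14} (2004) 1089,
arXiv:math-ph/0405018.

\bibitem{RSB} R.~A.~R\"omer and H.~Schulz-Baldes, The random phase property and
the Lyapunov spectrum for disordered multi-channel systems, J.\ Stat.\ Phys.\
{\bf140} (2010) 122, arXiv:0910.5808.

\bibitem{Dro} R.~Drogin, Quantitative Furstenberg theory for large random
matrices, arXiv:2608.22543.

\bibitem{MY} H.~Matsumoto and M.~Yor, Exponential functionals of Brownian motion
I, II, Probab.\ Surveys {\bf2} (2005) 312, 348.

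\bibitem{RV} B.~Rider and B.~Valk\'o, Matrix Dufresne identities, Int.\ Math.\
Res.\ Not.\ (2016) 174.

\bibitem{GT2} A.~Grabsch and C.~Texier, Wigner--Smith matrix, exponential
functional of the matrix Brownian motion and matrix Dufresne identity,
arXiv:2002.12077.

\bibitem{PF} L.~Pastur and A.~Figotin, \emph{Spectra of Random and
Almost-Periodic Operators}, Springer, 1992.

\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz, \emph{Markov Processes:
Characterization and Convergence}, Wiley, 1986.

\bibitem{Arn} L.~Arnold, \emph{Random Dynamical Systems}, Springer, 1998.

\bibitem{dB} N.~G.~de Bruijn, On some multiple integrals involving determinants,
J.\ Indian Math.\ Soc.\ {\bf19} (1955) 133.

\bibitem{Reid} W.~T.~Reid, \emph{Sturmian Theory for Ordinary Differential
Equations}, Springer, 1980.

\bibitem{BV} A.~Bloemendal and B.~Vir\'ag, Limits of spiked random matrices II,
Ann.\ Probab.\ {\bf44} (2016) 2726.

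\bibitem{BDR} S.~Bachmann and W.~De Roeck, From the Anderson model on a strip to
the DMPK equation and random matrix theory, J.\ Stat.\ Phys.\ {\bf139} (2010)
541.

\bibitem{SV} C.~Sadel and B.~Vir\'ag, A central limit theorem for products of
random matrices and GOE statistics for the Anderson model on long boxes,
Commun.\ Math.\ Phys.\ {\bf343} (2016) 881.

\bibitem{SSB} C.~Sadel and H.~Schulz-Baldes, Random Lie group actions on compact
manifolds: a perturbative analysis, Ann.\ Probab.\ {\bf38} (2010) 2224.

\end{thebibliography}

\end{document}
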